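# A short proof of the fractional order statistic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldman and Kaplan (2016) expand the difference between the distributions of linearly interpolated and ideal fractional order statistics, for any linear combination of finitely many quantiles. We give a short, self-contained proof based on one Taylor expansion of a gamma density in $L^1$. The remainder improves from $O(n^{-3/2}[\log(n)]^3)$ to $O(n^{-3/2})$, and the population density need only be locally positive and Lipschitz. The $n^{-1}$ term is half the one originally stated, as an exact variance calculation confirms. We deduce the coverage, calibration, and power of Hutson's confidence intervals.

## 1 Introduction

A confidence interval for a quantile could have exact coverage if order statistics of fractional rank were observable. Hutson (1999) chooses the ranks as though they were, and then interpolates linearly between neighboring observations. This paper is about the error caused by that interpolation.

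The main theorem of Goldman and Kaplan (2016, Theorem 2), hereafter GK, gives the leading term of this error for linear combinations of any fixed number of quantiles. Their proof approximates Dirichlet densities and their derivatives pointwise and conditions on the relevant spacings. It then carries both approximations through several changes of variables. We know of no other proof of the theorem.

Our proof never forms the density of the statistic. We write both kinds of fractional order statistic in terms of a gamma process. The two underlying vectors share one smooth summand, and the remaining summands are small, with equal means and explicit covariances. A Taylor expansion of the shared density then compares the two vectors on all Borel sets at once. The population distribution mainly determines the set, which is nearly a half-space. This argument also removes the logarithms from GK's remainders and weakens their smoothness assumption.

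One constant in GK's statement must be corrected: the $n^{-1}$ term lacks a factor of $1/2$. The factor appears at the end of their supplemental proof but not in the theorem or in the calibration based on it. Section 2 shows, independently of our proof, that it is required.

Several ingredients come from earlier work. Fractional order statistics are due to Stigler (1977), and the gamma representation is classical (Rényi, 1953; Ferguson, 1973). GK, using the random interpolation weights of Jones (2002), already trace the leading error to a difference of variances. Exchanging a small summand for another with matching moments is the method of Lindeberg (1922). Our normal approximation of the gamma density uses the method of Stein (1972), as in Cacoullos, Papathanasiou, and Utev (1994), and the standard device of spreading derivatives over the factors of a convolution.

For a single quantile and different interpolation weights, Beran and Hall (1993) obtain $O(n^{-1})$ coverage error from Rényi's representation. Ho and Lee (2005) reduce it to $O(n^{-3/2})$ by calibration. Approximations in total variation are given by Reiss (1989) for order statistics, by Bally and Caramellino (2016) for sums, and by Ouimet (2022) for Dirichlet distributions. None of these results is used here.

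Section 2 states the theorem, and Section 3 applies it to confidence intervals. Appendix A has complete proofs. We do not revisit GK's application to conditional quantiles.

For notation, $\phi_v$ and $\Phi_v$ are the density (PDF) and distribution function (CDF) of $N(0,v)$, with the subscript dropped when $v=1$, and $z_\alpha=\Phi^{-1}(\alpha)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $L^1$ norm. Positive constants $c$ and $C$ may change from line to line. CI stands for confidence interval and CP for coverage probability.

## 2 Fractional order statistic theory

Let $X_{n:1}\le\dots\le X_{n:n}$ be the order statistics of a sample with CDF $F$ and quantile function $Q$, and put $N=n+1$. The linearly interpolated sample quantile is
$$
\hat Q^L(u)=(1-\epsilon)X_{n:k}+\epsilon X_{n:k+1},\qquad k=\lfloor Nu\rfloor,\quad \epsilon=Nu-k .
$$
Its ideal counterpart is $Q(D(u))$, where $D$ is the Dirichlet process on $[0,1]$ whose index measure is $N$ times Lebesgue measure. In particular, $D(u)\sim\beta(Nu,N(1-u))$.

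Fix levels $0<\bar u_1<\dots<\bar u_J<1$ and a nonzero weight vector $\psi\in\mathbb R^J$. For $u=(u_1,\dots,u_J)$ near $\bar u$, with corresponding $k_j$ and $\epsilon_j$, define
$$
L^L=\sum_{j=1}^J\psi_j\hat Q^L(u_j),\qquad
L^I=\sum_{j=1}^J\psi_jQ(D(u_j)),\qquad
L^B=\sum_{j=1}^J\psi_jQ\bigl(u_j+n^{-1/2}B(u_j)\bigr).
$$
Here $B$ is a standard Brownian bridge, and $L^B$ may be given any value when an argument of $Q$ leaves $(0,1)$. For $\bullet\in\{L,I,B\}$, let
$$
W^\bullet=\sqrt n\Bigl(L^\bullet-\sum_{j=1}^J\psi_jQ(u_j)\Bigr).
$$

**Assumption A1.** The observations are iid with continuous CDF $F$.

**Assumption A2.** In a neighborhood of each $Q(\bar u_j)$, $F$ has a positive Lipschitz PDF $f$.

Assumption A2 is implied by GK's requirement that $f$ be positive and $C^2$ there. It makes $Q'=1/f(Q)$ positive and Lipschitz near each $\bar u_j$.

**Theorem 1.** *Let A1 and A2 hold, and put*
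$$
a_j=\frac{\psi_j}{f(Q(u_j))},\qquad
V=\sum_{i,j=1}^J a_ia_j\bigl(\min\{u_i,u_j\}-u_iu_j\bigr),\qquad
\Delta=\sum_{j=1}^J a_j^2\epsilon_j(1-\epsilon_j).
$$
*The remainders below are uniform over $K\in\mathbb R$ and over $u$ in a fixed neighborhood of $\bar u$.*

*(i) The interpolated and ideal CDFs satisfy*
$$
P(W^L<K)-P(W^I<K)=\frac{K\exp\{-K^2/(2V)\}}{\sqrt{2\pi V^3}}\,\frac{\Delta}{2n}+O(n^{-3/2}).
$$

*(ii) Moreover,*
$$
\sup_K\bigl[P(W^L<K)-P(W^I<K)\bigr]=\frac{e^{-1/2}}{\sqrt{2\pi V^2}}\,\frac{\Delta}{2n}+O(n^{-3/2}),
$$
*and $P(W^\bullet<K)=\Phi_V(K)+O(n^{-1/2})$ for each $\bullet\in\{L,I,B\}$. Hence*
$$
\sup_K\bigl|P(W^L<K)-P(W^B<K)\bigr|=O(n^{-1/2}).
$$

Distinct levels $\bar u_j$ are implicit in GK, whose proof takes the gaps between ranks to be of order $n$. They are needed for (i): splitting a weight equally between two copies of a level leaves the statistics unchanged but halves that level's contribution to $\Delta$.

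GK state the theorem with $\Delta/n$ in place of $\Delta/(2n)$. The median of a uniform sample of even size decides between the two. Take $J=1$, $\psi=1$, and $u=1/2$, so that $\epsilon=1/2$ and $\Delta=1/4$. The exact variances are
$$
\operatorname{Var}(L^I)=\frac1{4(n+2)},\qquad \operatorname{Var}(L^L)=\frac n{4(n+1)(n+2)} .
$$
Therefore
$$
\int 2K\bigl[P(W^L<K)-P(W^I<K)\bigr]\,dK=E[(W^I)^2]-E[(W^L)^2]\sim\frac1{4n}.
$$
Both statistics can be placed between the two middle observations, so Hoeffding's inequality bounds the bracket by $e^{-2K^2}$ in absolute value. The range $|K|>\log(n)$ is thus negligible. If (i) held with $\lambda\Delta/n$ in place of $\Delta/(2n)$, even with GK's larger remainder, the integral would be $\lambda/(2n)+o(n^{-1})$. Only $\lambda=1/2$ is possible.

## 3 Quantile inference

Fix $p,\alpha\in(0,1)$. Hutson's indices $u^h(\alpha)$ and $u^l(\alpha)$ solve
$$
P\bigl(D(u^h)<p\bigr)=\alpha,\qquad P\bigl(D(u^l)>p\bigr)=\alpha .
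$$
The lower one-sided CI for $Q(p)$ is $(-\infty,\hat Q^L(u^h))$, and the upper one is $(\hat Q^L(u^l),\infty)$. The two-sided CI uses both endpoints, each computed at $\alpha/2$. For $i\in\{h,l\}$, let $\epsilon_i$ be the fractional part of $Nu^i(\alpha)$, and put
$$
e_i(\alpha)=\frac{\epsilon_i(1-\epsilon_i)\,z_{1-\alpha}\,\phi(z_{1-\alpha})}{2np(1-p)} .
$$
The next result is GK's Theorem 4 with the corrected constant and the sharper remainder.

**Theorem 2.** *Let A1 hold, and let A2 hold at $p$.*

*(i) The one-sided CI with index $u^i(\alpha)$ has CP $1-\alpha+e_i(\alpha)+O(n^{-3/2})$.*

*(ii) The two-sided CI has CP $1-\alpha+e_h(\alpha/2)+e_l(\alpha/2)+O(n^{-3/2})$.*

*(iii) Fix $\lambda\in\mathbb R$, and replace each index $u^i(t)$, where $t=\alpha$ or $\alpha/2$, by $u^i(t+\lambda e_i(t))$. Then (i) and (ii) hold with every $e_i$ multiplied by $1-\lambda$. In particular, $\lambda=1$ gives CP $1-\alpha+O(n^{-3/2})$.*

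*(iv) Fix $\kappa$, and let $\tau=\kappa f(Q(p))/\sqrt{p(1-p)}$. With or without calibration, the lower, upper, and two-sided CIs exclude $Q(p)+\kappa n^{-1/2}$ with respective limiting probabilities*
$$
\Phi(z_\alpha+\tau),\qquad \Phi(z_\alpha-\tau),\qquad \Phi(z_{\alpha/2}+\tau)+\Phi(z_{\alpha/2}-\tau).
$$

GK's calibration corresponds to $\lambda=2$, so it reverses the sign of the $n^{-1}$ term instead of removing it. Their supplemental simulations are consistent with this. For a normal median with $n=10$ and nominal CP $0.95$, they report CP $0.962$ before calibration and $0.942$ after.

## 4 Conclusion

Linear interpolation preserves the mean of a gamma process and lowers its variance by $\epsilon(1-\epsilon)$. Theorem 1 is the effect of this variance change on a nearly normal CDF. In practice, GK's calibration adjustment should be halved, after which the coverage error is $O(n^{-3/2})$.

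## A Proofs and additional lemmas

All gamma variables have unit scale, so shape $m$ gives mean $m$ and variance $m$.

### Lemma for gamma PDF approximation

**Lemma 3.** *Let $g_m$ be the PDF of $\zeta=(\Gamma-m)/\sqrt m$, where $\Gamma$ is gamma with shape $m$. As $m\to\infty$,*
$$
\|g_m^{(r)}-\phi^{(r)}\|_1=O(m^{-1/2}),\qquad r=0,1,2,3 .
$$

### Proof of Lemma 3

For a Borel set $A$, put $\theta=\int_A\phi$ and
$$
w(x)=e^{x^2/2}\int_{-\infty}^x(1_A(t)-\theta)e^{-t^2/2}\,dt .
$$
The integral over the whole line vanishes, so
$$
|w(x)|\le e^{x^2/2}\int_{|x|}^\infty e^{-t^2/2}\,dt\le\min\{2,1/|x|\}.
$$
Also $w'(x)=xw(x)+1_A(x)-\theta$ almost everywhere, so $|w'|\le2$. The gamma PDF satisfies $[(1+m^{-1/2}x)g_m(x)]'=-xg_m(x)$. Integrating by parts gives $E[\zeta w(\zeta)]=E[(1+m^{-1/2}\zeta)w'(\zeta)]$, and hence
$$
|P(\zeta\in A)-\theta|=\bigl|E[w'(\zeta)-\zeta w(\zeta)]\bigr|=m^{-1/2}\bigl|E[\zeta w'(\zeta)]\bigr|\le2m^{-1/2}.
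$$
This proves the case $r=0$.

For the derivatives, let $g=g_{m/4}$. Then $2\zeta$ has PDF $g^{*4}$, so up to a fixed rescaling $g_m-\phi$ equals
$$
g^{*4}-\phi^{*4}=(g-\phi)*\sum_{i=0}^3g^{*i}*\phi^{*(3-i)} .
$$
Each term of the sum has three factors, so the $r\le3$ derivatives can be placed on different ones. The $L^1$ norm is submultiplicative under convolution, and $\|g-\phi\|_1=O(m^{-1/2})$, so it remains only to bound $\|g'\|_1$. The unstandardized gamma PDF satisfies $\gamma_m'(x)=(1-x/(m-1))\gamma_{m-1}(x)$. By Cauchy–Schwarz, $\|g_m'\|_1=\sqrt m\,\|\gamma_m'\|_1\le\sqrt{m/(m-1)}$, and we apply this with shape $m/4$. ∎

### Lemma for proving Theorem 1

**Lemma 4.** *Let $q$ and $T$ be Borel functions on $\mathbb R^d$, and let $b\in\mathbb R^d$ have $|b|\ge c$. Suppose that $|q(z)|\le Ce^{-c|z|^2}$ everywhere, and that $|T(z)-b\cdot z|\le Cn^{-1/2}|z|^2$ for $|z|\le c\sqrt n$. Then, uniformly over $K$,*
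$$
\int_{\{T<K\}}q=\int_{\{b\cdot z<K\}}q+O(n^{-1/2}).
$$

### Proof of Lemma 4

The region $|z|>c\sqrt n$ contributes an exponentially small amount. Consider any other point that belongs to exactly one of the two sets, and let $r$ be the integer with $r-1\le|z|<r$. The point lies in the slab $|b\cdot z-K|\le Cn^{-1/2}r^2$, which meets the ball of radius $r$ in volume at most $Cn^{-1/2}r^{d+1}$. Such points contribute at most $Cn^{-1/2}\sum_{r\ge1}r^{d+1}e^{-c(r-1)^2}=O(n^{-1/2})$. ∎

### Proof of Theorem 1(i)

Discard any zero weights, so that $\psi_1\ne0$. Choose $\delta\in(0,1/2)$ such that the intervals $I_j=[\bar u_j-7\delta,\bar u_j+7\delta]$ are disjoint subsets of $(0,1)$ on which $Q'$ is positive and Lipschitz. All bounds below hold for large $n$, uniformly over $|u-\bar u|\le\delta$ and $K\in\mathbb R$. Set $u_{J+1}=1$, $k_{J+1}=N$, and $\epsilon_{J+1}=0$.

**Step 1: gamma representation.** Let $G$ be a gamma process: $G(0)=0$, and its increments are independent gamma variables with shape equal to the elapsed time. Then $D(u)=G(Nu)/G(N)$ is the Dirichlet process, and the $U_k=G(k)/G(N)$, $1\le k\le n$, are uniform order statistics. We may therefore take $X_{n:k}=Q(U_k)$.

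Let $G^I=G$, and let $G^L$ interpolate $G$ linearly between the integers. For $\bullet\in\{L,I\}$, define $Z^\bullet\in\mathbb R^{J+1}$ by
$$
Z_j^\bullet=\sqrt n\,\bigl(G^\bullet(Nu_j)/N-u_j\bigr).
$$
Also define
$$
T(z)=\sqrt n\,H(z/\sqrt n),\qquad
H(y)=\sum_{j=1}^J\psi_j\left[Q\left(\frac{u_j+y_j}{1+y_{J+1}}\right)-Q(u_j)\right],
$$
with $H=0$ where this is undefined. Then
$$
T(Z^I)=W^I,\qquad
T(Z^L)=\sqrt n\sum_{j=1}^J\psi_j\Bigl[Q\bigl((1-\epsilon_j)U_{k_j}+\epsilon_jU_{k_j+1}\bigr)-Q(u_j)\Bigr].\tag{1}
$$

For $|y|\le\delta$, the $j$th ratio in $H$ is within $4\delta$ of $u_j$. On that ball, $H$ thus has a Lipschitz gradient and $|\partial_1H|\ge c$. Moreover, $H(0)=0$ and
$$
b:=\nabla H(0)=\Bigl(a_1,\dots,a_J,\,-\sum_{j=1}^Ja_ju_j\Bigr).
$$
Consequently, on the ball $\mathcal B=\{|z|\le\delta\sqrt n\}$,
$$
|T(z)-b\cdot z|\le Cn^{-1/2}|z|^2,\qquad |\partial_1T(z)|\ge c.\tag{2}
$$

**Step 2: the shared summand.** Let $\Lambda_j$ be the increment of $G$ over the cell $[k_j,k_j+1]$, for $j\le J$. Removing these cells from $[0,N]$ leaves $J+1$ intervals, whose lengths $m_i$ are of exact order $n$. Let $\Gamma_i$ be the increments over those intervals. With $s=\sqrt n/N$ and $\eta_j^\bullet=G^\bullet(Nu_j)-G(k_j)$,
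$$
Z^\bullet=Y+\xi^\bullet,\qquad
Y_j=s\sum_{i\le j}(\Gamma_i-m_i),\qquad
\xi_j^\bullet=s\Bigl[\sum_{i<j}(\Lambda_i-1)+\eta_j^\bullet-\epsilon_j\Bigr].
$$
The vector $Y$ is independent of all increments within the cells, and hence of $\xi^\bullet$.

Here $\eta_j^L=\epsilon_j\Lambda_j$, whereas $\eta_j^I$ is gamma with shape $\epsilon_j$ and is independent of $\Lambda_j-\eta_j^I$. Both have mean $\epsilon_j$ and covariance $\epsilon_j$ with $\Lambda_j$. Their variances are $\epsilon_j^2$ and $\epsilon_j$, respectively. Different cells are independent, so
$$
E\xi^\bullet=0,\qquad E|\xi^\bullet|^3=O(n^{-3/2}),\qquad
\operatorname{Cov}(\xi^I)-\operatorname{Cov}(\xi^L)=s^2\operatorname{diag}\bigl(\epsilon_j(1-\epsilon_j)\bigr).\tag{3}
$$

Write $Y=M\zeta$, where $\zeta_i=(\Gamma_i-m_i)/\sqrt{m_i}$ and $M_{ji}=s\sqrt{m_i}\,1\{i\le j\}$. Both $M$ and $M^{-1}$ are bounded. Let $\rho$ be the PDF of $Y$, and let $\varphi$ be that of $N(0,MM^\top)$. Apply Lemma 3 to the factors of the PDF $\prod_ig_{m_i}$ of $\zeta$, one at a time, and then change variables by $M$. For every partial derivative $\partial^\nu$ of order zero through three, this gives
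$$
\|\partial^\nu\rho-\partial^\nu\varphi\|_1=O(n^{-1/2}),\qquad\text{and so}\qquad \|\partial^\nu\rho\|_1=O(1).\tag{4}
$$
The variance $v=b^\top MM^\top b$ is bounded away from zero and infinity. Since $(MM^\top)_{ij}=\min\{u_i,u_j\}+O(n^{-1})$, it satisfies $v=V+O(n^{-1})$.

**Step 3: Taylor expansion.** The PDF of $Z^\bullet$ is $\rho^\bullet(z)=E\rho(z-\xi^\bullet)$. Expand to second order in $\xi^\bullet$, with the remainder in integral form. Translation preserves $L^1$ norms, so by (4) the remainder has $L^1$ norm at most $CE|\xi^\bullet|^3$. By (3),
$$
\rho^\bullet=\rho+\frac12\sum_{i,j}E(\xi_i^\bullet\xi_j^\bullet)\,\partial_i\partial_j\rho+O(n^{-3/2})\quad\text{in }L^1.\tag{5}
$$
Subtract the two expansions, and use (3), (4), and $s^2=n^{-1}+O(n^{-2})$:
$$
\rho^L-\rho^I=-\frac1{2n}\sum_{j=1}^J\epsilon_j(1-\epsilon_j)\,\partial_j^2\varphi+O(n^{-3/2})\quad\text{in }L^1.
$$

Now integrate over $\{T<K\}$. By (2) and Lemma 4, on the right side we may replace this set by $\{b\cdot z<K\}$ at a total cost of $O(n^{-3/2})$. Translating $\varphi$ by $t$ along coordinate $j$ gives that half-space mass $\Phi_v(K-ta_j)$. Differentiating twice at $t=0$ shows that $\int_{\{b\cdot z<K\}}\partial_j^2\varphi=a_j^2\phi_v'(K)$. Since $\phi_v'=\phi_V'+O(n^{-1})$ uniformly,
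$$
P\bigl(T(Z^L)<K\bigr)-P(W^I<K)=-\frac{\Delta}{2n}\,\phi_V'(K)+O(n^{-3/2}).\tag{6}
$$
The right side is the expression in (i). It remains to replace $T(Z^L)$ by $W^L$.

**Step 4: curvature of $Q$.** Let $S=\sum_j\Lambda_j$. Both $E|Z^L|^4$ and $ES^2$ are bounded. By Markov's inequality, the event $\{Z^L\in\mathcal B,\ S\le\delta n\}$ therefore fails with probability $O(n^{-2})$.

On this event $G(N)\ge N/2$, so $U_{k_j+1}-U_{k_j}\le2S/n\le2\delta$. The interpolated point in (1) is within $5\delta$ of $\bar u_j$, so both order statistics lie in $I_j$. There, a chord of $Q$ over an interval of length $\ell$ differs from $Q$ by at most $C\ell^2$. Thus
$$
|W^L-T(Z^L)|\le t:=Cn^{-3/2}S^2 .
$$
On this event, the inequalities $W^L<K$ and $T(Z^L)<K$ can therefore disagree only if $Z^L$ lies in
$$
A_t=\{z\in\mathcal B:|T(z)-K|\le t\}.
$$

By (2), each line parallel to the first axis meets $A_t$ in length at most $2t/c$. Along any such line, $\rho\le\int|\partial_1\rho|\,dz_1$. Fubini's theorem gives, for every fixed $x$ and $t$,
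$$
P(Y+x\in A_t)\le(2t/c)\,\|\partial_1\rho\|_1\le Ct .
$$
Conditioning on $(S,\xi^L)$, which is independent of $Y$, yields $P(Z^L\in A_t)\le Cn^{-3/2}ES^2=O(n^{-3/2})$. Together with (6), this proves (i). ∎

### Proof of Theorem 1(ii)

The function $-\phi_V'$ attains its maximum $e^{-1/2}/\sqrt{2\pi V^2}$ at $K=\sqrt V$, so the first claim follows from (i).

By (4) and (5), $\|\rho^I-\varphi\|_1=O(n^{-1/2})$. Lemma 4 with $q=\varphi$ then gives $P(W^I<K)=\Phi_V(K)+O(n^{-1/2})$, and (i) transfers this to $W^L$.

Finally, $W^B=T(B(u_1),\dots,B(u_J),0)$ whenever the arguments of $Q$ lie in $(0,1)$. Apply Lemma 4 in dimension $J$, with $q$ the PDF of $(B(u_1),\dots,B(u_J))$. This normal distribution is uniformly nondegenerate, because the $u_j$ stay away from each other and from $0$ and $1$. Since $\sum_ja_jB(u_j)\sim N(0,V)$, the same approximation holds for $W^B$. ∎

### Proof of Theorem 2

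We have $u^l(\alpha)=u^h(1-\alpha)$ and $e_l(\alpha)=-e_h(1-\alpha)$. The endpoints have no atoms because $F$ is continuous, and for large $n$ the two ways a two-sided CI can miss are disjoint. It therefore suffices to treat $u^h$, uniformly over $\alpha$ in compact subsets of $(0,1)$.

**Endpoint index.** Put $R(u)=P(D(u)<p)$. The distributions of $D(u)$ form an exponential family with natural parameter $Nu$ and statistic $\ell(x)=\log(x/(1-x))$. With $D_1,D_2$ independent copies of $D(u)$, and using $\ell'\ge4$,
$$
\begin{aligned}
-R'(u)&=-N\operatorname{Cov}\bigl(1\{D_1<p\},\ell(D_1)\bigr)
=N\,E\bigl[(\ell(D_2)-\ell(D_1))\,1\{D_1<p\le D_2\}\bigr]\\
&\ge4\sqrt n\,P(D_1<p)\,P(D_2\ge p+n^{-1/2}).
\end{aligned}\tag{7}
$$
In particular, $R$ decreases strictly from one to zero, so $u^h$ is well defined.

Since $D(u)$ has mean $u$ and variance at most $1/(4n)$, Chebyshev's inequality gives $u^h=p+O(n^{-1/2})$. The normal approximation in Theorem 1(ii), for uniform $F$, sharpens this to
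$$
\sqrt n\,(u^h-p)=z_{1-\alpha}\sqrt{p(1-p)}+O(n^{-1/2}).\tag{8}
$$
It also bounds both probabilities in (7) away from zero for $u=p+O(n^{-1/2})$. On that range, $-R'(u)\ge c\sqrt n$.

**Coverage probability.** Apply Theorem 1(i) with $J=1$, $\psi=1$, $u=u^h(\alpha)$, and $K=\sqrt n\,[Q(p)-Q(u)]$. Then $P(W^I<K)=\alpha$ and $\Delta/V=\epsilon_h(1-\epsilon_h)/[u(1-u)]$. By (8), $K/\sqrt V=-z_{1-\alpha}+O(n^{-1/2})$. Hence
$$
P\bigl(\hat Q^L(u^h(\alpha))<Q(p)\bigr)=\alpha-e_h(\alpha)+O(n^{-3/2}),\tag{9}
$$
which proves (i) and (ii).

**Calibration.** Let $\tilde\alpha=\alpha+\lambda e_h(\alpha)=\alpha+O(n^{-1})$. The bound on $R'$ gives $N|u^h(\tilde\alpha)-u^h(\alpha)|=O(n^{-1/2})$. As a function of $Nu$, the product $\epsilon(1-\epsilon)$ is Lipschitz, including across integers. Thus $e_h(\tilde\alpha)=e_h(\alpha)+O(n^{-3/2})$, and (9) at $\tilde\alpha$ proves (iii).

**Power.** Replacing $Q(p)$ by $Q(p)+\kappa n^{-1/2}$ adds $\kappa$ to $K$. With either $\alpha$ or $\tilde\alpha$, we then have $K/\sqrt V\to z_\alpha+\tau$. The normal approximation in Theorem 1(ii) proves (iv). ∎
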